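# The Modified $LTL^T$ Algorithms of Fang and O'Leary: A Short Proof of the Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modified Cholesky algorithm takes a symmetric $n\times n$ matrix $A$ and returns the factors of a positive definite matrix $A+E$. Fang and O'Leary gave two such algorithms that cost only $O(n^2)$ more than a Cholesky factorization, together with a condition ensuring $E=0$ and bounds on $\|E\|_2$ and $\kappa_2(A+E)$. The bounds assume exact arithmetic, and their worst-case constants are exponential in $n$.

We give a short proof for the same two algorithms, with slightly better constants. It uses neither the theory of triadic matrices, nor the Fibonacci-type estimates for their inverses, nor Ostrowski's theorem. We also correct the stated condition for $E=0$ and show by example that the correction is needed.

## 1 Introduction

Newton's method for minimization may fail to produce a descent direction when the Hessian $A$ is indefinite. A modified Cholesky algorithm repairs this by factoring a positive definite matrix $A+E$ instead. Such algorithms are customarily judged by four objectives [5, 7, 11].

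**Objective 1.** A safely positive definite $A$ is left unchanged.

**Objective 2.** If $\lambda_{\min}(A)<0$, then $\|E\|_2$ is controlled by $|\lambda_{\min}(A)|$.

**Objective 3.** The condition number $\kappa_2(A+E)$ is controlled.

**Objective 4.** The total work is $\frac13n^3+O(n^2)$ operations.

Moré and Sorensen [9] and Cheng and Higham [5] compute an $LBL^T$ factorization, with $B$ block diagonal, and then change the eigenvalues of $B$. The pivot searches that keep $L$ bounded can take $\Theta(n^3)$ comparisons. Fang and O'Leary [7] avoid this expense by first reducing $A$ to tridiagonal form with Aasen's method [1]. Their main result, in Section 5 of [7], is that the resulting algorithms meet Objective 4 and satisfy explicit bounds for Objectives 1–3. This is the result we reprove. Their modified $LDL^T$ variants are a separate matter and are not treated here.

The only earlier proof known to us is that of [7], which draws on [5] and on a companion paper [6] about *triadic* matrices, those with at most two off-diagonal nonzeros per column. Other modifications of tridiagonal matrices were recently analyzed by Ansari-Önnestam, Forsgren and Gill [2]. Their Proposition 4.1 bounds the correction by the elements of the matrix rather than by its least eigenvalue.

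The most laborious part of the proof in [7] estimates the inverse of a triadic triangular factor element by element, using the weighted Fibonacci sums $\sum_i\binom{k-i}{i-1}\gamma^{k-i}$. We observe that on a tridiagonal matrix, *the whole block of multipliers from one elimination step has 2-norm bounded by an absolute constant*. Multiplying over the steps already gives a better estimate than the Fibonacci sums do. The objectives then follow from a single congruence to a diagonal matrix. Table 1 compares the two proofs.

Table 1: Ingredients of the two proofs.

| *Step* | *In [7]* | *Here* |
|---|---|---|
| Sparsity and cost | triadic structure [6, Thm. 2.5] | Lemma 1 |
| Multipliers | element bounds quoted from [6] | Lemma 1 |
| Inverse of the inner factor | [7, Lemma 4], [6, Lemmas 5.4, 5.6] | one product of norms, (6) |
| Inverse of Aasen's factor | recurrence in [7, Lemma 3] | the same product argument |
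| Objectives 1–3 | Ostrowski's theorem from $B$ to $T$, then from $T$ to $A$; a bound quoted from [5] | one identity, (8) |

Analyzing the modification through a congruence is the idea of Cheng and Higham [5]. The sparsity statement in Lemma 1 is an instance of Parter's elimination rule [10] and the tridiagonal counterpart of [6, Thm. 2.5]. The bounds on Aasen's factor are classical, as is writing a triangular matrix as a product of elementary ones; see [8]. We prove all of these as we need them. The only result taken as given is Aasen's factorization, from which the algorithms start.

Section 2 recalls the algorithms and states the theorem, and Section 3 proves it. Section 4 contains two examples and a refinement, none of which the proof needs. Section 5 concludes. Throughout, arithmetic is exact, and $\|\cdot\|$ and $\kappa$ without subscripts refer to the 2-norm.

## 2 Modified $LTL^T$ Algorithms

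### 2.1 The $LTL^T$-MS79 and $LTL^T$-CH98 Algorithms

For any symmetric $A\in R^{n\times n}$, Aasen's method [1], [8, Chapter 11] computes $PAP^T=LTL^T$ in $\frac13n^3+O(n^2)$ operations, comparisons included. Here $P$ is a permutation matrix, $T$ is symmetric tridiagonal, and $L$ is unit lower triangular with first column $e_1$ and all $|l_{ij}|\le1$.

Next $T$ is factored by block elimination, starting from $S:=T$. Each step selects a principal submatrix $G$ of $S$ of order 1 or 2, the *pivot*. With its indices listed first,

$$
S=\begin{bmatrix}G&C^T\\ C&H\end{bmatrix}
=\begin{bmatrix}I&0\\ X&I\end{bmatrix}
\begin{bmatrix}G&0\\ 0&S'\end{bmatrix}
\begin{bmatrix}I&X^T\\ 0&I\end{bmatrix},
$$

where $X=CG^{-1}$ and $S'=H-XC^T$. If $C=0$ we take $X=0$. Elimination continues on $S'$. We keep the remaining indices in their original order, which is only a choice of labels. Listing all indices in order of elimination gives $\widetilde PT\widetilde P^T=\widetilde LB\widetilde L^T$. The pivots are the diagonal blocks of $B$, and the blocks $X$, with rows permuted, lie below the unit diagonal of $\widetilde L$.

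Pivots are chosen by the Bunch–Parlett rule [4] with $\alpha=(\sqrt5-1)/2$. The diagonal element of largest magnitude is taken if that magnitude is at least $\alpha$ times the largest off-diagonal magnitude. Otherwise the pivot is the $2\times2$ principal submatrix containing an off-diagonal element of largest magnitude. Ties are broken arbitrarily. If $\mu$ is the largest off-diagonal magnitude in the pivot columns of $S$, then

$$
G=[a]\ \text{ with } |a|\ge\alpha\mu,
\qquad\text{or}\qquad
G=\begin{bmatrix}a&b\\ b&c\end{bmatrix}\ \text{ with } |b|=\mu,\ \ |a|,|c|<\alpha\mu. \tag{1}
$$

Finally, for a tolerance $\delta>0$, the eigenvalues of $B$ are changed by one of the functions

$$
f(t)=\max\{|t|,\delta\}\quad\text{(Type I)},\qquad\qquad f(t)=\max\{t,\delta\}\quad\text{(Type II)}.
$$

These two versions of Algorithm 1 are called $LTL^T$-MS79 and $LTL^T$-CH98 in [7].

**Algorithm 1** (Fang and O'Leary).

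1. Compute Aasen's factorization $PAP^T=LTL^T$.
2. Compute $\widetilde PT\widetilde P^T=\widetilde LB\widetilde L^T$ as above.
3. Block by block, write $B=QDQ^T$ with $Q$ orthogonal and $D=\mathrm{diag}(d_1,\dots,d_n)$.
4. Return $A+E:=Mf(D)M^T$, where $M:=P^TL\widetilde P^T\widetilde LQ$ is left in factored form.

### 2.2 The Bounds

Put

$$
\omega=\lambda_{\min}(LL^T)\,\lambda_{\min}(\widetilde L\widetilde L^T),\qquad
\Omega=\|LL^T\|\,\|\widetilde L\widetilde L^T\|,\qquad
K=\frac{\Omega}{\omega}=\kappa(LL^T)\,\kappa(\widetilde L\widetilde L^T).
$$

**Theorem 1** *Let $A\in R^{n\times n}$ be symmetric, $n\ge2$ and $\delta>0$. In exact arithmetic, Algorithm 1 produces a positive definite $A+E$ with the following properties.*

1. *If $\lambda_{\min}(A)\ge\delta\Omega$, then $E=0$.*
2. *For Type I, $\|E\|\le-2K\lambda_{\min}(A)$ if $\lambda_{\min}(A)\le-\delta\omega$.*

   *For Type II, $\|E\|\le\delta\Omega-K\lambda_{\min}(A)$ if $\lambda_{\min}(A)\le0$.*
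3. *For Type I, $\kappa(A+E)\le K^2\kappa(A)$ if $A$ is nonsingular.*

   *For Type II, $\kappa(A+E)\le K\max\{1,\lambda_{\max}(A)/(\omega\delta)\}$.*
4. *Steps 2–4 take $O(n^2)$ operations, comparisons included, so the total is $\frac13n^3+O(n^2)$.*

*Moreover,*

$$
\Omega\le\tfrac12n(n-1)(8n-7),\qquad \omega\ge4^{2-n}\,3.3^{2-2n}. \tag{2}
$$

Parts 2 and 3 are (46)–(49) of [7], except that (46) there has the stronger hypothesis $\lambda_{\min}(A)\le-\delta\Omega$. Part 1 is (45) of [7] with the factor $\lambda_{\min}(LL^T)$ replaced by $\lambda_{\max}(LL^T)$. Without this change the statement is false; see Section 4.1.

The estimates (2) imply those of [7, (50)], which are

$$
\Omega\le7.5n^3-17.5n^2+10.5n,\qquad \omega\ge\frac{91}{4^n(3.4^n-1)^2}. \tag{3}
$$

Indeed, the upper bound in (3) exceeds that in (2) by $n(3.5n^2-10n+7)>0$. The lower bound in (3) is less than $4^{2-n}3.4^{2-2n}$, because $3.4^n-1\ge2.4\cdot3.4^{n-1}$ and $91<16\cdot2.4^2$.

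## 3 A Proof via Norms of Elimination Steps

### 3.1 The Triangular Factors

We begin with a single step.

**Lemma 1** *If $S$ is symmetric tridiagonal and $G$ satisfies (1), then $S'$ is tridiagonal, and $X$ and $S'$ are obtained with $O(1)$ arithmetic operations. Furthermore,*

$$
\|X\|<2.3\ \text{ if $G$ has order 1},\qquad \|X\|<2.62\ \text{ if $G$ has order 2}. \tag{4}
$$

**Proof** A pivot of order 2 has $b\ne0$, so its indices are consecutive. For either order, then, $C$ has at most two nonzeros. One joins the first pivot index to its predecessor, and the other joins the last pivot index to its successor. The update $XC^T$ is confined to these two neighbors, which become consecutive when the pivot is deleted. This proves the first assertion.

For (4) we may assume $C\neq0$, so $\mu>0$. For order 1, $\|X\|\le\sqrt2\mu/(\alpha\mu)<2.3$. For order 2, the nonzeros of $C$ lie in different rows and columns, so $\|C\|\le\mu$. The off-diagonal part of $G$ is $\mu$ times an orthogonal matrix, and its diagonal part has norm below $\alpha\mu$. Hence $\|Gx\|\ge(1-\alpha)\mu\|x\|$ for all $x$, and $\|X\|\le1/(1-\alpha)<2.62$. ■

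By induction, Lemma 1 applies at every step of the factorization of $T$. We now multiply the steps together.

**Lemma 2** *For $n\ge2$, the factors in Algorithm 1 satisfy*

$$
\|\widetilde L\|^2\le8n-7,\qquad \|\widetilde L^{-1}\|\le3.3^{n-1},\qquad
\|L\|^2\le\tfrac12n(n-1),\qquad \|L^{-1}\|\le2^{n-2}. \tag{5}
$$

**Proof** Let $s_1,\dots,s_m$ be the orders of all pivots but the last, so that $m\le\sum_ks_k\le n-1$. Write $\widetilde L=I+N_1+\dots+N_m$, where $N_k$ holds the multipliers of step $k$. It has at most $s_k$ nonzero columns and the same norm as the block $X$ of that step. By (4),

$$
\|\widetilde L\|^2\le\|\widetilde L\|_F^2\le n+\sum_ks_k\|N_k\|^2\le n+7(n-1).
$$

Since $N_jN_k=0$ for $j\le k$, we have $\widetilde L=(I+N_1)\cdots(I+N_m)$ and $(I+N_k)^{-1}=I-N_k$. By (4) again,

$$
\|\widetilde L^{-1}\|\le\prod_k(1+\|N_k\|)\le\prod_k3.3^{s_k}\le3.3^{n-1}. \tag{6}
$$

Factor $L$ in the same way by its columns $2,\dots,n-1$. Each inverse factor has $\infty$-norm at most 2. If instead we factor $L$ by its rows $3,\dots,n$, each inverse factor has 1-norm at most 2. Thus $\|L^{-1}\|^2\le\|L^{-1}\|_1\|L^{-1}\|_\infty\le4^{n-2}$. Lastly, $L=\mathrm{diag}(1,L')$ with $L'$ unit lower triangular of order $n-1$, so $\|L\|^2\le\|L'\|_F^2\le\frac12n(n-1)$. ■

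### 3.2 The Four Objectives

**Proof of Theorem 1** Since $\Omega=\|L\|^2\|\widetilde L\|^2$ and $1/\omega=\|L^{-1}\|^2\|\widetilde L^{-1}\|^2$, Lemma 2 gives (2). The other factors of $M$ are orthogonal, so

$$
A=MDM^T,\qquad \|M\|^2\le\Omega,\qquad \|M^{-1}\|^2\le1/\omega,\qquad \kappa(M)^2\le K. \tag{7}
$$

The matrix $A+E=Mf(D)M^T$ is positive definite because $f\ge\delta$. Setting $x_i=M^{-T}e_i$, we obtain from (7)

$$
d_i=x_i^TAx_i,\qquad\text{where}\quad 1/\Omega\le\|x_i\|^2\le1/\omega. \tag{8}
$$

*Part 1.* If $\lambda_{\min}(A)\ge\delta\Omega$, then every $d_i\ge\delta$ by (8). Hence $f(D)=D$.

*Part 2.* Let $t=\lambda_{\min}(A)/\omega\le0$. By (8), every $d_i\ge t$. The function $f(d)-d$ equals $\max\{0,\delta-d,-2d\}$ for Type I and $\max\{0,\delta-d\}$ for Type II, so it is nonnegative and nonincreasing. Therefore

$$
\|E\|=\|M(f(D)-D)M^T\|\le\Omega\,(f(t)-t).
$$

The last factor is $-2t$ for Type I when $t\le-\delta$, and it is $\delta-t$ for Type II.

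*Part 3.* Condition numbers are submultiplicative, so $\kappa(A+E)\le K\kappa(f(D))$. For Type I, raising the small $|d_i|$ to $\delta$ cannot increase the ratio of the largest to the smallest. Hence $\kappa(f(D))\le\kappa(D)=\kappa(M^{-1}AM^{-T})\le K\kappa(A)$. For Type II, (8) gives $\delta\le f(d_i)\le\max\{\delta,\lambda_{\max}(A)/\omega\}$.

*Part 4.* By Lemma 1 every Schur complement is tridiagonal and fits in two arrays of length at most $n$. Finding the pivot and updating the arrays takes $O(n)$ operations in each of at most $n$ steps. Diagonalizing and modifying $B$ takes $O(1)$ operations per block. ■

## 4 Additional Observations

### 4.1 The Condition for $E=0$

Condition (45) of [7] asserts that $E=0$ whenever $\lambda_{\min}(A)\ge\delta\|\widetilde L\widetilde L^T\|\lambda_{\min}(LL^T)$. Take $\delta=1.2$ and

$$
A=\begin{bmatrix}200&2&1\\2&100&50\\1&50&26\end{bmatrix},\qquad
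L=\begin{bmatrix}1&0&0\\0&1&0\\0&\frac12&1\end{bmatrix},\qquad
T=\begin{bmatrix}200&2&0\\2&100&0\\0&0&1\end{bmatrix}.
$$

Neither factorization makes an interchange. We get $\widetilde L=I+0.01e_2e_1^T$ and $B=\mathrm{diag}(200,\,99.98,\,1)$. The leading principal minors of $A-\frac34I$ are positive, and $\lambda_{\min}(LL^T)=(9-\sqrt{17})/8<0.61$. Thus

$$
\delta\|\widetilde L\widetilde L^T\|\lambda_{\min}(LL^T)<1.2\cdot1.01^2\cdot0.61<\tfrac34<\lambda_{\min}(A).
$$

Yet the last pivot is below $\delta$, so $E\ne0$ for both types. Scaling $A$ gives an example for any fixed $\delta>0$.

### 4.2 The Growth of $\widetilde L^{-1}$

We do not claim that the base 3.3 in (6) is optimal, but no polynomial bound is possible. Let $A=T$ be tridiagonal with all subdiagonal elements $\sqrt2$, with $t_{11}=1$, and with $t_{kk}=(-1)^k$ for $k\ge2$. Break ties in favor of the first index. By induction, every diagonal element of every Schur complement has magnitude $1>\alpha\sqrt2$, and the $k$th pivot is $(-1)^{k-1}$. So $\widetilde L$ is bidiagonal with subdiagonal elements $\pm\sqrt2$, and $|(\widetilde L^{-1})_{n1}|=2^{(n-1)/2}$.

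### 4.3 The Conditioning of the Type-I Algorithm

The single congruence (7) also gives a bound that is linear in $K$, where Theorem 1 has $K^2$.

**Proposition 1** *For Type I and nonsingular $A$, $\kappa(A+E)\le K(\kappa(A)+1)$.*

**Proof** Let $W=M\,\mathrm{sign}(D)M^{-1}$. Then $W^{-1}=W$, so $\kappa(W)=\|W\|^2\le K$. Since $M|D|M^T=WA$, this positive definite matrix has condition number at most $K\kappa(A)$. In the positive semidefinite order, $A+E$ lies above each of $M|D|M^T$ and $\delta MM^T$, and below their sum. Hence

$$
\kappa(A+E)\le\frac{\lambda_{\max}(M|D|M^T)+\lambda_{\max}(\delta MM^T)}{\lambda_{\min}(A+E)}
\le\kappa(M|D|M^T)+\kappa(MM^T)\le K\kappa(A)+K.\quad■
$$

The estimate for $M|D|M^T$ is closely related to a bound of Slapničar and Veselić [12] on hyperbolic eigenvector matrices.

## 5 Concluding Remarks

1. Each elimination step on a tridiagonal matrix is a congruence of bounded norm that leaves a tridiagonal Schur complement. This one fact yields both the cost bound and the bounds on $\widetilde L$.

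2. The proof uses only two properties of the pivoting rule: condition (1), and an $O(n)$ search on a tridiagonal matrix. The fast Bunch–Parlett and bounded Bunch–Kaufman rules [3], which [7] allows as alternatives, accept only pivots satisfying (1). Their searches inspect a tridiagonal column in $O(1)$ operations and continue only on finding a strictly larger off-diagonal magnitude, which happens fewer than $n$ times. With the same $\alpha$, Theorem 1 therefore holds for them too.

3. Parts 1–3 of Theorem 1 and Proposition 1 depend only on (7). They apply equally to the algorithms of [5] and [9], with $\omega$ and $\Omega$ the extreme eigenvalues of $LL^T$ for the single triangular factor $L$ used there.

## References

[1] J. O. Aasen. On the reduction of a symmetric matrix to tridiagonal form. *BIT*, 11(3):233–242, 1971.

[2] A. Ansari-Önnestam, A. Forsgren, and P. E. Gill. On modified Newton methods for unconstrained optimization based on Lanczos tridiagonalization. arXiv:2610.31110, 2026.

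[3] C. Ashcraft, R. G. Grimes, and J. G. Lewis. Accurate symmetric indefinite linear equation solvers. *SIAM J. Matrix Anal. Appl.*, 20(2):513–561, 1998.

[4] J. R. Bunch and B. N. Parlett. Direct methods for solving symmetric indefinite systems of linear equations. *SIAM J. Numer. Anal.*, 8(4):639–655, 1971.

[5] S. H. Cheng and N. J. Higham. A modified Cholesky algorithm based on a symmetric indefinite factorization. *SIAM J. Matrix Anal. Appl.*, 19(4):1097–1110, 1998.

[6] H.-r. Fang and D. P. O'Leary. Stable factorizations of symmetric tridiagonal and triadic matrices. *SIAM J. Matrix Anal. Appl.*, 28(2):576–595, 2006. Result numbers are as cited in [7].

[7] H.-r. Fang and D. P. O'Leary. Modified Cholesky algorithms: a catalog with new approaches. Technical Report CS-TR-4807, University of Maryland, August 2006. Journal version: *Math. Programming*, doi:10.1007/s10107-007-0177-6. All numbering, and the correction in Section 4.1, refer to the report.

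[8] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

[9] J. J. Moré and D. C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Math. Programming*, 16:1–20, 1979.

[10] S. Parter. The use of linear graphs in Gauss elimination. *SIAM Review*, 3(2):119–130, 1961.

[11] R. B. Schnabel and E. Eskow. A new modified Cholesky factorization. *SIAM J. Sci. Stat. Comput.*, 11:1136–1158, 1990.

[12] I. Slapničar and K. Veselić. A bound for the condition of a hyperbolic eigenvector matrix. *Linear Algebra Appl.*, 290:247–255, 1999.
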